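# Boosting Compresses: The Exact Trajectory of AdaBoost on the Information Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting keeps changing its model long after the training data have been fitted. Nikolaou, Reeve & Brown suggested that these later rounds drive it to a *lossless maximal compressor* of the data, and that this is where it generalizes best. We prove a version of this picture by solving the dynamics of AdaBoost, with a fixed small shrinkage factor, on noisy data with many irrelevant features. The training margins follow an explicit one-dimensional diffusion, the test scores are Gaussian, and the example weights approach a Gamma equilibrium. A short fitting phase is followed by a long compression phase. In the latter, the rescaled score tends to the label on training examples and, in a well-specified model, to the conditional mean of the label on new ones. The ensemble thus becomes Bayes optimal, although it does not maximize the margin. The proof rests on an exact information balance: the edges that AdaBoost achieves account for the whole description length of its ensemble.

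## 1 Introduction

Most of what is known about boosting concerns its loss, its smallest margin or an optimization problem that it approximately solves. Much less is known about the model it actually holds after a given number of rounds. How are the margins distributed? What do further rounds do once the training error is negligible? Why can they improve predictions when the labels are noisy?

Nikolaou, Reeve & Brown [1] proposed an information-theoretic answer. They call a model a *lossless maximal compressor* (LMC) if its scores retain all the information in the features about the label and nothing else. On unambiguously labelled data, they showed that these are the margin maximizers among all bounded functions, up to an invertible transformation. Their experiments suggested more: boosting first fits and then compresses, as had been reported for neural networks [2], and it ends at an LMC that generalizes well. These dynamical claims were not proved. Nikolaou [3] has since pointed out that the hard predictions of any interpolator form an LMC, and that some of the experiments did not replicate. The substantive question concerns the real-valued scores.

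In this paper we answer it for data with many more irrelevant features than examples. We find the limiting training and test distributions of the score along the whole trajectory (Theorem 1), and their long-time behaviour (Theorem 2). The two phases, the convergence to the LMC point and the optimal test error all follow. The proof compares two quantities. The length of the ensemble's description limits how far its training scores can depart from its test scores. The edges found by the weak learner force a departure of exactly that size. Only one trajectory is compatible with both facts.

To our knowledge, this is the first exact high-dimensional description of AdaBoost's margin distribution with a non-vanishing shrinkage factor. The closest results concern the maximum-margin limit. Liang & Sur [4] characterize it when the numbers of features and examples are proportional, and [5, 6] bound its error in sparse overparameterized models. Linear boosting filters on Gaussian mixtures are analysed in [7]. On fixed datasets, AdaBoost need not maximize the margin [8] and its weights need not cycle [9]. Breiman [10] conjectured that the weights have an equilibrium distribution and that late rounds act as a random forest, a view developed by Wyner et al. [11]. Theorem 2 gives a mean-field form of this conjecture. Brownian limits of boosting go back to Freund & Opper [12], who studied an adversarial game. Our proof uses Föllmer's entropy formula [13] and follows the pattern of the relative entropy method [14].

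## 2 Background

### 2.1 Binary classification with irrelevant features

An example has features $X=(Z,X_1,\dots,X_d)$ and a label $Y\in\{-1,1\}$. The *relevant* part $Z$ takes finitely many values. Every value of $S=(Z,Y)$ has positive probability, so the labels are noisy. The *irrelevant* features $X_j$ are independent uniform signs, independent of $S$.

The base learners are the stumps $\pm X_j$ and the classifiers $\pm h(Z)$, with $h$ in a fixed finite set $\mathcal G$. Let $\mathcal V$ be the span of $\mathcal G$, let $g$ be the least-squares projection of $Y$ on $\mathcal V$, and put
$$V=\mathbb E\,(Y-g(Z))^2 .$$
We assume that $|g|<1$. This is automatic in the *well-specified* case $g=\mathbb E[Y|X]$. One such case is boosting stumps when $Y$ is a noisy copy of one binary feature. Another is an arbitrary noisy rule on a few binary features, with $\mathcal G$ the decision trees on them.

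The training set has $n$ i.i.d. examples, and $P_n$ denotes the average over it. The law of $S$ is fixed while $n\to\infty$, $d/n\to\infty$ and $\log d=o(n)$. The natural scale for edges is
$$\ell=\sqrt{2\log(d/n)/n}\;\longrightarrow 0 .$$
We write $\|\cdot\|$ for Euclidean and $L^2$ norms.

### 2.2 Information theory

For a score $F$, the *information plane* records the empirical mutual informations $I(F;X)=H(F)$ and $I(F;Y)$. With high probability all training feature vectors are distinct. The *LMC point* is then $I(F;X)=I(F;Y)=H(Y)$, and a model lies there when it gives one score to all positive examples and another to all negative ones [1]. As in [1], scores are binned first. We use any fixed finite partition of $\mathbb R$ into intervals that has $-1$ and $1$ in the interiors of different bins.

### 2.3 AdaBoost & margins

The *margin* of an example under an ensemble $f$ is $yf(x)$. Dividing by the sum of the ensemble's coefficients gives the *normalized margin*. AdaBoost [15] with shrinkage $\nu\in(0,1]$ starts from $f=0$ and repeats the following round.

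1. Compute the loss $L=P_ne^{-yf(x)}$ and the weights $\hat w=e^{-yf(x)}/L$.
2. Choose a base learner $h$ with the largest *edge* $r=P_n[\hat w\,y\,h(x)]$, breaking ties arbitrarily.
3. Add $\alpha h$ to $f$, where $\alpha=\nu\operatorname{artanh}r$.

*Single-use AdaBoost* is the variant that withdraws an irrelevant feature once it has been chosen. Throughout, $a=1/\nu-1/2$.

## 3 The trajectory of AdaBoost

Proofs are given in the Supplementary Material.

### 3.1 The margin process

Let $\mu_0$ minimize $\mathbb E e^{-Y\mu(Z)}$ over $\mathcal V$, and let $L_*$ be the minimum. Let $W$ be a Brownian motion independent of $S$.

**Definition 1 (Margin process).** A margin process consists of a continuous function $\kappa_t>0$, a $C^1$ path $\mu_t\in\mathcal V$ starting at $\mu_0$, and random processes
$$B_t=W_t+\int_0^tu_s\,ds,\qquad u_t=\kappa_tw_t,\qquad w_t=L_*^{-1}e^{\,at-B_t-Y\mu_t(Z)},$$
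such that for all $t\ge0$
$$\mathbb Ew_t=1,\qquad \mathbb E[w_tYh(Z)]=0\quad(h\in\mathcal V).\tag{1}$$

Here $B_t$ is the part of a training margin supplied by the irrelevant features. Each example receives noise, together with a push proportional to its weight $w_t$. The conditions (1) say that the weights are normalized and that no relevant learner has an edge.

**Lemma 1.** *There is a unique margin process. All moments of $w_t$ are bounded on bounded time intervals, $\kappa$ is $C^1$, and*
$$\kappa_t=\frac1{\nu\|w_t\|^2},\qquad \mathbb E\big[w_t(u_t+Y\dot\mu_t)Yh\big]=0\quad(h\in\mathcal V),\qquad \frac{d}{dt}\|w_t\|^2\le\|w_t\|^2 .\tag{2}$$

Time is converted into rounds by
$$N(t)=\int_0^t\|u_s\|^2\,ds=\int_0^t\frac{ds}{\nu^2\|w_s\|^2}.$$

### 3.2 Finite time: AdaBoost follows the margin process

**Theorem 1.** *There is $\nu_0>0$, depending only on $\mathcal G$ and the law of $S$, such that the following holds for AdaBoost with any fixed $\nu\le\nu_0$. It also holds for single-use AdaBoost with any fixed $\nu\le1$.*

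*Fix $t>0$ and let $f$ be the ensemble after $k_n$ rounds, where $\ell^2k_n\to N(t)$. Then, in probability:*

*(a) the empirical law of $(z,y,yf(x))$ on the training set converges weakly to the law of $(Z,Y,B_t+Y\mu_t(Z))$;*

*(b) on a new example, the law of $(Z,Y,f(X))$ converges weakly to that of $(Z,Y,\mu_t(Z)+W_t)$;*

*(c) the set $U$ of irrelevant features used satisfies $\ell^2|U|\to N(t)$, and the coefficients satisfy $\ell\sum\alpha\to\int_0^t\|u_s\|\,ds$.*

Training and test margins therefore differ exactly by the drift $u$. The restriction $\nu\le\nu_0$ is used only to ensure that
$$\nu\|w_r\|\le\|w_s\|\qquad(0\le r\le s\le t).\tag{3}$$
The theorem holds for ordinary AdaBoost with any $\nu\le1$ that satisfies (3).

### 3.3 Long time: the weights reach equilibrium

**Theorem 2.** *Let $\nu\in(0,1]$. As $t\to\infty$, the law of $w_t$ given $S=(z,y)$ converges to the Gamma law with shape $2a(1-yg(z))$ and rate $2aV$. Moreover,*
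$$\|w_t\|^{-2}\to(1-\nu/2)V,\qquad \mu_t=atg+O(\sqrt t),$$
*and $\sup_t\|w_t\|$ is bounded by a constant independent of $\nu$.*

In particular, $N(t)$ grows linearly, so Theorem 1 covers every fixed multiple of $\ell^{-2}$ rounds. For purely random labels and $\nu=1$, the equilibrium weights are exponential. The margins then form a Gumbel distribution travelling at constant speed.

## 4 Fitting, compression & generalization

### 4.1 Limits on the information plane

**Corollary 1.** *In the setting of Theorem 1, put $F=f/(at)$. Take limits first as $n\to\infty$ and then as $t\to\infty$.*

*(i) The limiting training error at time $t$ is at most $e^{-at}$. On the training set, $at\,(yF-1)$ has a non-degenerate limit law. The binned score $F$ converges to the LMC point.*

*(ii) On a new example, $F\to g(Z)$ in probability. In the well-specified case, the test error converges to the Bayes error.*

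*(iii) The normalized training margins, divided by $\ell$, concentrate at $\sqrt{(1-\nu/2)/V}$. With high probability, the maximum normalized margin is at least $(1-o(1))\,\ell/\sqrt V$.*

*(iv) For each $t$, the description length per example, $n^{-1}\log\binom d{|U|}$, converges to the relative entropy of the law of $(S,B_{[0,t]})$ with respect to that of $(S,W_{[0,t]})$.*

### 4.2 Results & Analysis

**There are two phases.** Training error $\varepsilon$ is reached in time $O(\log(1/\varepsilon))$. Reducing the spread of the scores $F$ within each class to $\varepsilon$ takes time of order $1/\varepsilon$. Compression occurs because the margin distribution keeps a fixed width while it moves.

**Compression improves generalization.** In the well-specified case, the limiting excess error at time $t$ is
$$\mathbb E\Big[|g|\,\Phi\big(-\operatorname{sign}(g)\,\mu_t/\sqrt t\big)\Big],$$
where $\Phi$ is the normal distribution function. Unless $g\equiv0$, this is positive for every $t>0$, and it decays exponentially as $t\to\infty$. If $\mathcal V$ contains every function of $Z$, it also tends to zero as $t\to0$. Memorizing the noise first raises the test error, and compressing brings it back down.

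**The votes estimate probabilities.** The usual logistic transform of AdaBoost's score is known to give degenerate probability estimates [16]. In the well-specified case, the linear transform $(1+F)/2$ tends to $\mathbb P(Y=1|X)$. This is the kind of score that [1] recommends for noisy distributions. The same ensemble thus compresses the sample on training points and the population on new points.

**Compression does not require a maximal margin.** Within the ensemble class, AdaBoost approaches the LMC point with at most a fraction $\sqrt{1-\nu/2}$ of the best margin.

**The scores compress while the model grows.** By (iv), the description length increases linearly in $t$. All of it is spent on making the training margins behave differently from the test margins.

## 5 Discussion

We determined the trajectory of AdaBoost in an overparameterized model. The trajectory has the fitting and compression phases proposed in [1], and in the well-specified case it ends at the Bayes error. The mechanism is an equilibrium of the example weights, which is reached without maximizing the margin.

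The result has three limitations. The irrelevant features are independent and enter through stumps. The limit $n\to\infty$ is taken first, so we do not describe infinitely many rounds on a fixed dataset, or the behaviour of a vanishing fraction of examples. Finally, we have not verified (3) for $\nu=1$, so without shrinkage the theorem is unconditional only for the single-use variant. Deep trees on correlated features are the natural next case.

## 6 Supplementary Material

### A. Proofs

We use two facts from [13]. Suppose a continuous process $\hat B$ has finite relative entropy with respect to Brownian motion.

**(F1)** There are a Brownian motion $W$ and a drift $\varphi$, both adapted to $\hat B$, with $\hat B=W+\int\varphi$. The relative entropy on $[0,s]$ equals $\frac12\int_0^s\|\varphi\|^2$.

**(F2)** For $t>0$, the marginal densities $\rho_t$ have locally absolutely continuous entropy, and for almost every $t$
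$$\tfrac d{dt}\,\mathbb E\log\rho_t=\mathbb E[\varphi_t\,\partial\log\rho_t]-\tfrac12\mathbb E(\partial\log\rho_t)^2 .$$

We apply both conditionally on $S$.

### A1. Proof of Lemma 1

For given $\kappa$ and $\mu$, the equations of Definition 1 have the unique solution
$$w_t=\frac{\Gamma_t}{1/w_0+\int_0^t\kappa_s\Gamma_s\,ds},\qquad \Gamma_t=e^{\,at-W_t-Y(\mu_t-\mu_0)}.$$
Thus $w_t\le w_0\Gamma_t$ has all moments, and Itô's formula gives
$$dw=w\big[(1/\nu-u-Y\dot\mu)\,dt-dW\big].\tag{4}$$
Conditions (1) hold at $t=0$. By (4), they persist if and only if the first two equations of (2) hold.

Those equations express $(\kappa_t,\dot\mu_t)$ as a smooth function of the first two moments of $w_t$ given $S$. By the explicit formula, these moments are locally Lipschitz in $(\kappa,\dot\mu)\in L^1[0,t]$. Picard iteration gives a unique local solution. It can be continued while these moments stay bounded and bounded away from zero.

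Write $\mathbb E^w[\cdot]=\mathbb E[w\,\cdot]$. By (1) and (2), $u+Y\dot\mu$ has $\mathbb E^w$-mean $1/\nu$ and is $\mathbb E^w$-orthogonal to $Y\dot\mu$. Hence
$$\kappa\,\mathbb E[w^2(u+Y\dot\mu)]=\mathbb E^w(u+Y\dot\mu)^2\ge\nu^{-2}.$$
Together with (4), this gives
$$\tfrac d{dt}\|w\|^2=(2/\nu+1)\|w\|^2-2\mathbb E[w^2(u+Y\dot\mu)]\le\|w\|^2 .$$
The derivative is continuous, so $\kappa$ is $C^1$.

Since $\mathbb Eu=\kappa\le1/\nu$, we have $\mathbb E[B_t|S]\le Ct/\nu$. Jensen's inequality gives
$$C\ge\mathbb E[w_t|S]\ge e^{-Ct/\nu-Y\mu_t(Z)}.$$
Using both labels, we get $|\mu_t|\le C(1+t/\nu)$. The same inequality then bounds $\mathbb E[w_t|S]$ from below. The solution is therefore global. ∎

### A2. Proof of Theorem 2

The constants $c,C$ in this proof do not depend on $\nu$. Put $m_t=-\log w_t$ and $b=a(1-Yg(Z))$, so that $c\le b\le C/\nu$. The definition of $g$, with (1) and (2), gives
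$$\mathbb E[bYh]=0\ \ (h\in\mathcal V),\quad \mathbb Eb=aV,\quad\mathbb Eb^2=a^2V,\quad\mathbb E[bu]=a\kappa,\quad\mathbb Eu^2=\kappa/\nu .$$

*A decreasing free energy.* Let $\rho_t$ be the density of $m_t$ given $S$, and define
$$\mathcal F(t)=\mathbb E\log\rho_t+2\mathbb E[bm_t],\qquad J(t)=\mathbb E\,(\partial\log\rho_t-2u_t+2b)^2 .$$
Given $S$, the variable $m_t$ is a translate of $B_t$, so (F2) applies. Since $u=\kappa e^{-m}$, integration by parts gives $\mathbb E[u\,\partial\log\rho]=\kappa$ and $\mathbb E[\partial\log\rho\,|S]=0$. With $I=\mathbb E(\partial\log\rho)^2$, we obtain
$$\mathcal F'=\kappa-\tfrac12I+2a\kappa-2a^2V,\qquad \tfrac12J=\tfrac12I-2\kappa+2\kappa/\nu-4a\kappa+2a^2V .$$
These sum to zero, so $\mathcal F'=-J/2$.

By (F1), $\mathbb E\log\rho_1\le\frac12\int_0^1\|u\|^2\le\nu^{-2}/2$. Also $\mathbb E[bm_1]\le\mathbb E[bB_1]\le\nu^{-2}$. Thus $\mathcal F(1)\le C/\nu^2$.

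For a lower bound, comparison with a Laplace density gives $\mathbb E\log\rho_t\ge-c\,\mathbb E|m_t|-C$. Pointwise, $2bm\ge2c|m|-e^{-m}-C/\nu^2$. Hence $\mathcal F(t)\ge c\,\mathbb E|m_t|-C/\nu^2$, and so
$$\sup_{t\ge1}\mathbb E|m_t|+\int_1^\infty J\le C/\nu^2 .\tag{5}$$

*Consequences for $\mu$ and $\|w\|$.* We have $|\mathbb E[u_t|S]-b|\le C\sqrt{J(t)}$. By (5) and Cauchy–Schwarz, $\mathbb E[B_t|S]=bt+O(\sqrt t)$ for each fixed $\nu$. Since $\mathbb E[m_t|S]$ is bounded, it follows that $\mu_t=atg+O(\sqrt t)$.

Put $k_t=\nu\kappa_t=\|w_t\|^{-2}$. The same estimate gives
$$\int_1^\infty\big(k_t-(1-\nu/2)V\big)^2dt\le C.$$
So every interval of a sufficiently large fixed length contains a time with $k\ge V/4$. By (2), $k_t\ge e^{-(t-s)}k_s$ for $s\le t$, and $k_0$ does not depend on $\nu$. Hence $\inf_tk_t\ge c$. The same one-sided inequality and the finiteness of the integral give $k_t\to(1-\nu/2)V$, that is, $\kappa_t\to aV$.

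*The equilibrium.* Consider times tending to infinity along which $J\to0$. For $\chi\in C_c^1$, integration by parts gives
$$\mathbb E\big[\chi'(m)+2(u-b)\chi(m)\,\big|\,S\big]\to0 .$$
The laws of $m$ are tight by (5). Every limit therefore has density proportional to $\exp(-2aVe^{-m}-2bm)$, which is the stated Gamma law for $w$. Along these times, also $\mathbb E[w|S]\to b/(aV)>0$.

For arbitrary $t_j\to\infty$, (5) supplies such times $t_j'<t_j$ with $t_j-t_j'\to0$. While $\mathbb E[w|S]$ is bounded below, (2) and $\mathbb E[wu]=1/\nu$ bound $\dot\mu$, and then (4) bounds the derivative of $\mathbb E[w|S]$. These bounds therefore persist on $[t_j',t_j]$. Thus $\mathbb E|m_{t_j}-m_{t_j'}|\to0$, and the limit along $t_j$ is the same. ∎

### A3. Two properties of the irrelevant features

Write $\xi_j=yx_j$. Across features and examples these are independent uniform signs, independent of $S$. The first lemma shows that large edges always exist. Its proof follows the halfspace argument of [17].

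**Lemma 2.** *Fix $\varepsilon\in(0,1)$. With probability tending to one, the following holds for all $w,\zeta\in\mathbb R^n$ with $P_n\zeta^2\le1$ and $\|\zeta\|_\infty\le\ell^{-1/2}$. At least $n$ features $j$ satisfy*
$$P_n[w\xi_j]\ge(1-\varepsilon)\,\ell\,P_n[w\zeta].$$

*Proof.* The inequality defines a halfspace for $\xi_j\in\{-1,1\}^n$. Tilt the signs so that their means are $(1-\varepsilon)\ell\zeta_i=o(1)$. The tilted mean lies on the boundary of the halfspace. Centred linear forms have bounded kurtosis, so the halfspace has tilted probability at least an absolute constant.Under the tilt, the log-likelihood ratio has mean at most $((1-\varepsilon)^2+o(1))\log(d/n)$ and variance $O(\log(d/n))$. By Chebyshev's inequality, the halfspace has original probability at least $(n/d)^{1-\varepsilon}$ for large $n$.

Halfspaces have VC dimension $n+1$. By the relative deviation bound [18], with probability tending to one, every halfspace of probability at least $C(n/d)\log(d/n)$ contains at least half its expected number of the $d$ columns. ∎

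The second lemma limits what a short description can achieve.

**Lemma 3.** *Fix $k,K,\varepsilon>0$ and a bounded Lipschitz function $\Psi$. With probability tending to one, the following holds for every set $U$ with $\ell^2|U|\le K$ and all $\beta^1,\dots,\beta^k$ supported on $U$ with norms at most $K$. We have $P_n\langle\beta^1,\xi\rangle^2\le C_K\|\beta^1\|^2$, and*
$$P_n\Psi\le\log\mathbb Ee^{\Psi}+\tfrac12\ell^2|U|+\varepsilon,$$
*where $\Psi$ is evaluated at $(S,\langle\beta^1,\xi\rangle,\dots,\langle\beta^k,\xi\rangle)$.*

*Proof.* Since $|U|=o(n)$, we have $\log\binom d{|U|}=\frac12n\ell^2|U|+o(n)$. For each $U$, a net of fixed precision for the coefficient vectors has size $e^{o(n)}$.

For a unit vector $\beta$, $\mathbb Ee^{\langle\beta,\xi\rangle^2/4}\le\sqrt2$. A union bound over supports and $\frac12$-nets gives the first claim.

For fixed vectors, $P_n\Psi>\log\mathbb Ee^\Psi+x$ has probability at most $e^{-nx}$. Take a union bound over supports and a fine net, and use the first claim to extend from the net. ∎

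### A4. Proof of Theorem 1

Since $\|w_s\|\ge1$, Theorem 2 gives (3) for all sufficiently small $\nu$. We prove the theorem assuming (3) or single use.

**Passing to the limit.** A diagonal argument gives events of probability tending to one on which Lemmas 2 and 3 hold with vanishing errors, for all $k,K$ and a countable family of $\Psi$ that determines relative entropy. We also require that the empirical law of $S$ converges, that no base learner is perfect, and that $\max_{j,s}|P_n[\xi_j1_{S=s}]|\to0$.

Fix a sequence of samples in these events and a free ultrafilter. It suffices to identify all limits along this ultrafilter. When an inequality involves limiting objects, sequences in it stand for their limits.

Consider sequences $\beta\in\mathbb R^d$ with $\|\beta\|$ and $\ell^2|\operatorname{supp}\beta|$ bounded. The limiting empirical laws of $S$ and finitely many $\langle\beta,\xi\rangle$ are consistent. They define a law $Q$ for $S$ and variables $\Xi(\beta)$. The limiting population laws define $P$ in the same way. Expectations below are under $Q$. Lemma 3 and the variational formula for relative entropy give $\|\Xi(\beta)\|\le C\|\beta\|$ and
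$$\mathrm{KL}(Q\|P)\le\tfrac12\ell^2|U|\quad\text{on }\sigma\big(S,\Xi(\beta):\operatorname{supp}\beta\subseteq U\big).\tag{6}$$
We repeatedly use a standard consequence of the same formula. A change of measure of relative entropy $h$ shifts the mean of a $\lambda$-subgaussian variable by at most $\lambda\sqrt{2h}$.

**Moves and gains.** Write $f=\hat\mu(z)+\sum_j\beta_jx_j$, and let the chosen coefficient change continuously during each round. A *moment* is a sequence, indexed by $n$, of points on this path. A *move* is a round or an initial part of one. Its *gain* is the decrease in $\log L$.

After a coefficient has moved by $x$, the gain accrues at rate $\tanh(\operatorname{artanh}r-x)$. Hence a move of size $\alpha$ gains at least $\alpha r/2$, and a complete round with $r\to0$ gains $(1+o(1))a\alpha^2$.

Lemma 2 with $\zeta=1$ gives $r\ge(1-o(1))\ell$ while fewer than $n$ features have been withdrawn. Each round thus gains at least $c\ell^2$, and only $O(\ell^{-2})=o(n)$ rounds matter. Taking $\zeta$ proportional to the truncated weights gives, at the start of any round,
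$$\lim r/\ell\ge\|\hat w\|,\tag{7}$$
where $\hat w$ now denotes the limiting weight. By Fatou's lemma, $\mathbb E\hat w\le1$ at every moment. If $r\to0$, applying Fatou's lemma to $\hat w(1\pm Yh)$ also gives
$$|\mathbb E[\hat wYh]|\le1-\mathbb E\hat w\qquad(h\in\mathcal G).\tag{8}$$

**The initial rounds.** Until an irrelevant feature is chosen, $\hat\mu$ stays in a bounded set on which the loss is strongly convex. The weights are bounded functions of $S$, so all irrelevant edges are $o(1)$. When the first irrelevant feature is chosen, therefore, $\hat\mu\to\mu_0$ and $L\to L_*$.

For any $\eta>0$, only $O_\eta(1)$ of these initial rounds have edge above $\eta$. Once the edge falls below $\eta$, their remaining gain is $O(\eta^2)$. So they number $o(\ell^{-2})$ and contribute $o(1)$ to $\ell\sum\alpha$. We ignore them from now on, and define the *time* $s$ of a moment by $L=L_*e^{-as}$.

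**The induction.** Call the path *exact up to $t_0$* if the following hold on $[0,t_0]$.

1. Apart from exceptional moves of total gain $o(1)$, the rounds choose distinct irrelevant features, with steps $(1+o(1))\nu\ell\|w_s\|$ at time $s$.
2. At every moment, the exceptional moves contribute a vector of norm $o(1)$ to $\beta$, and $\hat\mu=\mu_s+o(1)$.
3. Under $Q$, the process $(S,\Xi(\beta_s))$ has the law of $(S,B_s)$.

There are then $o(\ell^{-2})$ exceptional rounds. Also $\|\beta_s\|^2\to s$, and the numbers of rounds and of features used are both $(N(s)+o(1))\ell^{-2}$. By (F1), **inequality (6) is an equality up to time $t_0$**.

The path is exact up to $0$. We show that exactness extends from any $t_0\le t$ to $t_0+\delta$, for a fixed small $\delta$. Below, $c,C$ may depend on the model, $\nu$ and $t$. The symbol $\varepsilon$ denotes quantities that tend to zero with $\delta$, uniformly in $t_0$ and in the moment considered.

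Open a window at the start of the round in progress at $t_0$. Close it when the time reaches $t_0+\delta$, or earlier if $(\beta,\hat\mu)$ has moved a distance $1$. Put $R=\|w_{t_0}\|$. A feature moved in the window is *irregular* if it

- was used before the window (an *old* feature),
- is moved more than once,
- is chosen with edge above $2R\ell$, or
- is the subject of the last move.

Let $E$ be the set of irregular features. The other irrelevant features moved in the window are *regular*. Their steps lie between $c\ell$ and $C\ell$.

Use the clock $s=t_0+\sum\alpha^2$, summed over regular moves, and let $s_1\le t_0+\delta$ be its final value. Let $\hat B_s$ be $\Xi$ applied to $\beta_{t_0}$ plus the regular moves up to clock $s$. For $s\le t_0$, put $\hat B_s=\Xi(\beta_s)$.

Under $P$, $\hat B$ is a Brownian motion. Under $Q$, (6) and (F1) give $\hat B=W+\int\varphi$. Drive the margin process by this $W$, so that $\varphi=u$ before $t_0$. Let $\hat N_s$ be $\ell^2$ times the number of features in $\hat B_s$. Define
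$$A_s=\int_{t_0}^s(\varphi-u),\quad e_s=\int_{t_0}^s\|\varphi-u\|^2,\quad p_s=\mathbb E[w_sA_s],\quad \sigma_s=\hat N_s-\int_0^s\|\varphi\|^2 .$$
By (6), the unused information $\sigma_s$ is non-negative, and $\sigma_{t_0}=0$.

At a moment in the window, let $G$ be the gain so far from all moves other than regular ones. Let $\bar G$ be its final value. We shall prove that
$$\Theta=\bar G+e_{s_1}+\max_s\sigma_s+\max_s|p_s|$$
is zero. Since $\hat N$ is Lipschitz, we know at the outset that $\Theta\le C\delta$. Also $\|A_s\|^2\le\delta\Theta$ and $\ell^2|E|\le C\Theta$.

Fix a moment with clock $s$. Let $\omega=\omega^{\rm old}+\omega^{\rm new}$ be the change so far, within the window, in the coefficients of $E$. Write $|\omega|=\ell\|\omega\|_1\le CG$. The actual weight is
$$\hat w=w_se^{G-D},\qquad D=A_s+\Xi(\omega)+Y(\hat\mu-\mu_s).$$
Put $\psi(x)=e^{-x}-1+x$ and $\mathcal E=\mathbb E[w_s\psi(D)]\ge0$. By (1), the inequality $\mathbb E\hat w\le1$ reads
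$$\mathcal E+1-e^{-G}\le\mathbb E[w_sD]=p_s+\mathbb E[w_s\Xi(\omega)].\tag{9}$$

**Step 1: the edges of irregular features.** Under $P$ we can write
$$\Xi(\omega)=\Pi+\Xi^\perp,\qquad \Pi=\int_0^{t_0}\theta_r\,d\hat B_r,\qquad\int_0^r\theta=\lim\langle\omega,\beta_r\rangle.$$
Here $\Xi^\perp$ is centred, $\|\omega\|$-subgaussian and independent of $(S,\hat B)$. Indeed, the vanishing coordinates of $\omega$ give a variable jointly Gaussian with $\hat B$, and the others give an independent Rademacher series. Exactness gives $\int|\theta|\le C|\omega|$.

By (6) and the chain rule, the conditional relative entropy of $\Xi^\perp$ given $(S,\hat B)$ is at most $(\sigma_{s_1}+\ell^2|E|)/2\le C\Theta$. Hence
$$\big\|\mathbb E[\Xi^\perp|S,\hat B]\big\|\le C\|\omega\|\sqrt\Theta.\tag{10}$$

Now condition only on $(S,\hat B_{[0,t_0]})$, where (6) is an equality. The old features add no relative entropy, so their part of $\Xi^\perp$ has conditional mean zero. For a vector $\omega'$ on $k$ new features, the conditional mean of $\Xi(\omega')$ has norm at most $\ell\sqrt k\,\|\omega'\|$.

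Apply this to $\omega^{\rm new}$, splitting its coordinates with magnitudes in $[\eta\ell,\ell/\eta]$ into finitely many groups of magnitudes equal up to a factor $1+\eta$. These groups contribute at most $(1+\eta)|\omega^{\rm new}|$. The smaller coordinates have norm $O(\eta)$, and the larger ones have $\ell^2k=O(\eta)$. Letting $\eta\to0$ gives
$$\mathbb E[w_{t_0}\Xi^\perp]\le R\,|\omega^{\rm new}|.\tag{11}$$

For $\Pi$ we use Gaussian integration by parts. Since $\partial u/\partial B=-u$, the Malliavin derivative of $B_s$ at time $r$ is $\exp(-\int_r^su)$. Therefore
$$\mathbb E[w_s\Pi]=\int_0^{t_0}\theta_rK(r,s)\,dr,\qquad K(r,s)=\mathbb E\Big[w_s\Big(u_r-e^{-\int_r^su}\Big)\Big].$$
A feature chosen at time $r$ has a coefficient of magnitude $\nu\ell\|w_r\|$, and
$$\nu\|w_r\|K(r,t_0)=\frac{\mathbb E[w_{t_0}w_r]}{\|w_r\|}-\nu\|w_r\|\,\mathbb E\Big[w_{t_0}e^{-\int_r^{t_0}u}\Big].$$
Both terms on the right lie in $(0,R]$, by Cauchy–Schwarz and by (3) respectively. By continuity and compactness, their difference has magnitude at most $(1-c)R$. Thus
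$$\mathbb E[w_s\Pi]\le\big((1-c)R+\varepsilon\big)|\omega^{\rm old}|.$$
This is the only use of (3). In the single-use variant, $\omega^{\rm old}=0$.

Combining this with (10), (11) and $\|w_s-w_{t_0}\|\le\varepsilon$ yields
$$\mathbb E[w_s\Xi(\omega)]\le R|\omega^{\rm new}|+(1-c)R|\omega^{\rm old}|+\varepsilon\big(\Theta+\|\omega\|\sqrt\Theta\big).\tag{12}$$
The same integration by parts, with (10), gives the cruder bound
$$\big|\mathbb E[w_s(u_s+Y\dot\mu_s)\Xi(\omega)]\big|\le C\big(\Theta+\|\omega\|\sqrt\Theta\big).\tag{13}$$

**Step 2: curvature of the loss.** Put $\lambda^2=\|\omega\|^2+\mathbb E[w_s(\hat\mu-\mu_s)^2]$, which is bounded within the window. We claim that
$$\lambda^2\le C\Theta,\qquad \mathcal E\ge\tfrac12\lambda^2-\varepsilon\Theta.\tag{14}$$

If $\|\omega\|>0$, then as $\delta\to0$ the variable $\Xi(\omega)/\|\omega\|$ becomes independent of $(S,w_s)$ and its law approaches its $P$-law, uniformly in the sense of weak convergence. For the component $\Xi^\perp$, this follows from Pinsker's inequality and $\Theta\le C\delta$. For $\Pi$, the integrand $\bar\theta=\theta/\|\omega\|$ satisfies
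$$\int\bar\theta^2\le1,\qquad\int|\bar\theta|\le C\ell\sqrt{|E|}\le C\sqrt\delta.$$
So $\int\bar\theta u$ vanishes, while $\int\bar\theta\,dW$ is Gaussian and has vanishing covariance with every $W_r$.

The $P$-law of $\Xi(\omega)/\|\omega\|$ is centred and $1$-subgaussian, with variance one. Hence for each $\eta>0$ there are $M,\eta'>0$ such that, for small $\delta$,
$$\|A_s\|\le\eta'\lambda\quad\Longrightarrow\quad\mathbb E\big[w_s\min(D^2,M^2\lambda^2)\big]\ge(1-\eta)\lambda^2 .$$
Since $\psi(x)\ge\frac12e^{-y}\min(x^2,y^2)$ for $y\ge0$, in this case
$$\mathcal E\ge\tfrac12e^{-M\lambda}(1-\eta)\lambda^2.$$
In the other case, $\lambda^2\le\delta\Theta/\eta'^2$.

By (9) and (12), $\mathcal E\le C(\Theta+\lambda\sqrt\Theta)$. Taking $\eta=1/2$ proves the first half of (14). It follows that $\lambda\le C\sqrt\delta$, and taking $\eta$ small proves the second half.

In particular, $\|D\|\le C\sqrt\Theta$. Put $x=\mathbb E[w_s^2D]/\|w_s\|^2$, so that $|x|\le C\sqrt\Theta$. By (7) and Jensen's inequality, every round in the window has
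$$\lim r/\ell\ge\|w_s\|e^{-x}\ge(1-\varepsilon)R.\tag{15}$$

**Step 3: irregular moves cannot account for their gain.** Let
$$T=R|\omega^{\rm new}|+(1-c)R|\omega^{\rm old}|-\tfrac12\|\omega\|^2 .$$
Equations (9), (12) and (14) give $p_s\ge G-T-\varepsilon\Theta$. We compare $T$ with $G$ one feature at a time.

Each feature contributes at most $R^2\ell^2/2$ to $T$. The feature whose move is in progress is therefore negligible. A feature with a completed round of edge at least $2R\ell/\sqrt\nu$ has gained at least four times its contribution.

For any other feature, write its step sizes as $R\ell x_1,R\ell x_2,\dots$ and put $\Sigma=\sum x_i$. By (15), $x_i\ge(1-\varepsilon)\nu$. In units of $R^2\ell^2$, its gain is at least $(1-\varepsilon)a\nu\Sigma$. In the same units, its contribution to $T$ is at most
$$q(\Sigma)=\max_{0\le y\le\Sigma}(y-y^2/2),$$
and at most $(1-c)q(\Sigma)$ if it is old.

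The ratio $q(y)/y$ is strictly decreasing and equals $a\nu$ at $y=\nu$. Thus $T\le(1+\varepsilon)G$ at every moment. At the end of the window, each of these features is old or has $\Sigma\ge2(1-\varepsilon)\nu$. There we get $T\le(1-c')\bar G$ for some $c'>0$. We conclude that
$$p_s\ge-\varepsilon\Theta\quad\text{for all }s,\qquad p_{s_1}\ge c'\bar G-\varepsilon\Theta.\tag{16}$$

**Step 4: the information balance.** We omit the subscript $s$. By (4),
$$p'=\mathbb E[w(\varphi-u)]+p/\nu-\mathbb E[w(u+Y\dot\mu)A].$$
Since $w=u/\kappa$,
$$\mathbb E[w(\varphi-u)]=\frac{\|\varphi\|^2-\|u\|^2-\|\varphi-u\|^2}{2\kappa}=\frac{\hat N'-\|u\|^2-\sigma'-e'}{2\kappa}.\tag{17}$$

To bound $\hat N'$, consider the start of a regular round. There $r\to0$, so (8) applies. Substituting $\hat w=we^G(1-D+\psi(D))$ into (8), and using (9), (12) and (14), gives
$$|\mathbb E[wYhD]|\le\mathcal E+\mathbb E[wD]\le C\Theta\qquad(h\in\mathcal G).$$
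Hence $|\mathbb E[wY\dot\mu D]|\le C\Theta$, and
$$x/\nu=\mathbb E[wuD]\le\mathbb E[w(u+Y\dot\mu)D]+C\Theta\le\mathbb E[w(u+Y\dot\mu)A]+C\Theta .$$
In the last step, (2) removes the term $Y(\hat\mu-\mu)$ from $D$, and (13) bounds the term $\Xi(\omega)$.

A regular round advances $\hat N$ by $\ell^2$ and the clock by $\alpha^2$. By (15),
$$\ell^2/\alpha^2\le\|u\|^2e^{2x}\le\|u\|^2+2\kappa\,\mathbb E[w(u+Y\dot\mu)A]+C\Theta,$$
where we used $\|u\|^2=\kappa/\nu$ and $x^2\le C\Theta$. This holds for every sequence of regular rounds, and its right side is continuous in the clock. It therefore bounds $\hat N'$ almost everywhere.

Substituting into (17), the terms containing $\mathbb E[w(u+Y\dot\mu)A]$ cancel in $p'$, leaving
$$p'+\frac{\sigma'+e'}{2\kappa}\le C\Theta .$$
As $\kappa$ is positive and $C^1$, integration by parts gives
$$p_s+\frac{\sigma_s+e_s}{2\kappa_s}\le C\delta\Theta .$$
Together with (16), this yields $\Theta\le\varepsilon\Theta$. For small $\delta$, therefore, $\Theta=0$.

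**Step 5: conclusion.** We now have $\varphi=u$ and $\bar G=0$, and (14) gives $\lambda=0$ at every moment. The clock agrees with time. The pair $(\beta,\hat\mu)$ moves only $O(\sqrt\delta)$, so the window closes at $t_0+\delta$.

By (15), every regular step is at least $(1-o(1))\nu\ell\|w_s\|$. Since $\sigma=0$, we have $\hat N=N$, so all but $o(\ell^{-2})$ of these steps attain the bound asymptotically. The rest have size $O(\ell)$ and may be declared exceptional. The path is thus exact up to $t_0+\delta$.

Finitely many windows take us beyond $t$. Since $N$ is strictly increasing, round $k_n$ occurs at time $t+o(1)$. Exactness gives (a) under $Q$ and (b) under $P$. Counting and summing the steps $\nu\ell\|w_s\|=\ell/\|u_s\|$ gives (c), because the exceptional moves contribute $o(1)$ to $\ell\sum\alpha$. ∎

### A5. Proof of Corollary 1

(i) The limiting margin is $at-\log w_t-\log L_*$. It has a density, so weak convergence gives convergence of errors and bin probabilities. Markov's inequality and $\mathbb Ew_t=1$ bound the training error by $L_*e^{-at}\le e^{-at}$. Theorem 2 gives the limit law of $at(yF-1)$. Hence the binned score agrees with the bin of $y$ with probability tending to one, and both mutual informations tend to $H(Y)$.

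(ii) By Theorem 2, $(\mu_t+W_t)/(at)\to g$. In the well-specified case, the excess error of $f$ is $\mathbb E[|g|\,1\{\operatorname{sign}f\ne\operatorname{sign}g\}]$. This gives the claim and the formula in Section 4.2.

(iii) By Theorems 1(c) and 2, the limit of $\ell\sum\alpha$ is asymptotic to $t\sqrt{(1-\nu/2)V}/\nu$. The margins are $at+O_P(1)$ and $a\nu=1-\nu/2$, which gives the first claim.

For the second, apply Lemma 2 with $\zeta$ proportional to $1-yg(z)$ and $P_n\zeta^2=1$. By the separation theorem, $(1-o(1))\ell\zeta$ lies in the convex hull of the columns $\xi_j$. So some $\beta$ with $\|\beta\|_1\le(1+o(1))\sqrt V/\ell$ satisfies $\langle\beta,\xi\rangle=1-yg(z)$ on every training example. Adding $g$ increases the sum of the coefficients by $O(1)$ and makes every margin equal to $1$.

(iv) By Theorem 1(c), the description length per example tends to $N(t)/2$. By (F1), this is the stated relative entropy. ∎
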